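# Can GNNs of unlimited capacity learn the mixing of a task?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Giovanni et al. measure the power of a Message Passing Neural Network (MPNN) by its *mixing*, the second derivatives of its output with respect to pairs of node features, and bound the depth and weights needed to produce it. We ask whether enough capacity always suffices to match the mixing of a task whose values MPNNs can approximate. It does not. For every connected graph and every $k$, we determine exactly which functions MPNNs approximate together with $k$ derivatives. Three consequences follow. First, fitting a smooth task to accuracy $\varepsilon$ requires either bounded mixing or mixing of order $1/\varepsilon$, and the second case occurs for tasks with no mixing at all. Second, for every $k$ there is a bounded-degree graph on which MPNNs match $k-1$ derivatives of every invariant function but not $k$. No such failure occurs on graphs identified by the Weisfeiler–Leman (WL) test. Third, networks at level $k+1$ of the WL hierarchy match $k$ derivatives of every smooth task that MPNNs approximate uniformly, while level $k-1$ can fail.

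## 1 Introduction

The expressive power of Graph Neural Networks (GNNs) is usually described through their values. MPNNs separate the same inputs as the WL test (Xu et al., 2019; Morris et al., 2019), and they uniformly approximate every continuous function that is constant on WL-equivalent inputs (Azizian & Lelarge, 2021; Geerts & Reutter, 2022).

Di Giovanni et al. (2024) look at derivatives instead. They fix the graph, regard a task as a function of the node features, and measure the interaction of two nodes by the corresponding entries of its Hessian. They then prove that strong mixing requires large depth or large weights. Their conditions are all met once the capacity is high enough, which leaves a question open:

> *If MPNNs can approximate the values of a task, can MPNNs of sufficient capacity also approximate its mixing?*

For multilayer perceptrons the answer is yes, for derivatives of every order (Hornik et al., 1990). For MPNNs it is no. Join one node to every node of a triangle and of a disjoint square, and let the task be the sum of the features on the triangle. MPNNs approximate this linear task uniformly. Yet every MPNN that does so within $\varepsilon$ has mixing at least $3/(28\varepsilon)$ between the triangle and the square (Section 5). This leads to a second question:

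> *Which derivatives can MPNNs match, on which graphs, and what does it take to match the others?*

**Contributions.**

- We characterize the closure of MPNNs, and of higher-order GNNs, in the $C^k$ norm (Theorem 3.2). The case $k=0$ is the known approximation theorem.
- We find the exact rate at which the derivatives of a network must diverge as it fits a task outside this closure (Theorem 3.4).
- We prove that all derivatives can be matched on WL-identifiable graphs and on cycles, and all Hessians on Tinhofer's compact graphs (Theorem 4.2).
- We prove that the first failure can occur at any order. On $n$ nodes, the latest possible first failure is at order $\Theta(n)$ (Theorems 4.2 and 4.3).
- We show that, in the worst case, the WL level needed to match $k$ derivatives is $k$ or $k+1$ (Theorem 4.4).

## 2 Message passing with unlimited capacity

**Graphs and features.** Let $G=(V,E)$ be a connected simple graph on $n\ge2$ nodes, with adjacency matrix $A$ and degree matrix $D$. Inputs are matrices $X\in Q=[-1,1]^{n\times d}$ with rows $x_v$, and $S_nX$ is the set of row permutations of $X$. The norm $\|\cdot\|_{C^k}$ is the maximum over $Q$ of all partial derivatives of order at most $k$, in absolute value. For $\alpha\in[d]^j$, define the tensor
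$$\partial^\alpha y(X)(v_1,\dots,v_j)=\frac{\partial^j y(X)}{\partial x_{v_1}^{\alpha_1}\cdots\partial x_{v_j}^{\alpha_j}}.$$
The mixing of Di Giovanni et al. is $\mathsf{mix}_y(v,u)=\max_{X\in Q,\ \alpha\in[d]^2}|\partial^\alpha y(X)(v,u)|$.

**The WL test.** The test colours each node by its feature. It then repeatedly refines each colour by the multiset of neighbouring colours, until it reaches the *stable colouring*. Several inputs are compared by running it on their disjoint union. We write $X\equiv X'$ if every stable colour occurs equally often in $(G,X)$ and $(G,X')$. A task $y$ is *WL-invariant* if $X\equiv X'$ implies $y(X)=y(X')$.

**The networks.** We use the model of Di Giovanni et al., with biases and a sum readout:
$$h_v^{(t)}=\sigma\Big(\Omega^{(t)}h_v^{(t-1)}+W^{(t)}\sum_u\mathsf A_{vu}\,\psi^{(t)}(h_v^{(t-1)},h_u^{(t-1)})+b^{(t)}\Big),\qquad f(X)=\theta^\top\sum_v h_v^{(m)}.$$
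Here $h^{(0)}_v=x_v$, and $\mathsf A$ is $A$ or $D^{-1/2}AD^{-1/2}$. The activation $\sigma$ is fixed, smooth and not a polynomial, and the messages $\psi^{(t)}$ are smooth. Depth, widths and weights are unrestricted.

**Higher-order networks.** For a graph $F$ and smooth functions $\beta_a:\mathbb R^d\to\mathbb R$, one for each vertex $a$ of $F$, let
$$P_{F,\beta}(X)=\sum_{\phi:F\to G}\ \prod_{a}\beta_a(x_{\phi(a)}),$$
where $\phi$ ranges over graph homomorphisms. For $r\geq1$, let $\mathcal P_r$ be the span of these functions over all $F$ of treewidth at most $r$. Taking disjoint unions shows that $\mathcal P_r$ is an algebra.

We take $\mathcal P_r$ as our model of *GNNs of order $r$*. It separates the same inputs as the $r$-dimensional folklore WL test (Dvořák, 2010; Dell et al., 2018). See Geerts & Reutter (2022) for the link between treewidth and concrete architectures.

**Lemma 2.1.** *For every $k$, MPNNs and $\mathcal P_1$ have the same closure in $C^k(Q)$.*

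## 3 On the derivatives that MPNNs can match

Differentiating $P_{F,\beta}$ with respect to $x_v$ forces one vertex of $F$ to land on $v$. This motivates the following notion.

A *$j$-marked pattern* is a graph $F$ with a colour $c_a\in\mathbb R^d$ on each vertex and $j$ marked vertices $a_1,\dots,a_j$, which may coincide. Let $\hom_F(X)(v_1,\dots,v_j)$ count the homomorphisms $\phi:F\to G$ with $\phi(a_l)=v_l$ for all $l$ and $x_{\phi(a)}=c_a$ for all $a$. We extend this notation to linear combinations of patterns.

**Definition 3.1.** A task $y$ satisfies $(\mathrm T^r_j)$ if, for every $X\in Q$ and $\alpha\in[d]^j$, there is a linear combination $\Lambda$ of $j$-marked patterns of treewidth at most $r$ such that
$$\partial^\alpha y(X')=\hom_\Lambda(X')\qquad\text{for all }X'\in S_nX.$$
We write $(\mathrm T_j)$ when $r=1$.

At each input this is a finite-dimensional linear condition. No continuity of $\Lambda$ in $X$ is required.

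**Theorem 3.2.** *A function $y\in C^k(Q)$ is a $C^k$-limit of elements of $\mathcal P_r$ if and only if it satisfies $(\mathrm T^r_0),\dots,(\mathrm T^r_k)$. In particular, it is a $C^k$-limit of MPNNs if and only if it satisfies $(\mathrm T_0),\dots,(\mathrm T_k)$.*

*If $y$ is smooth and satisfies $(\mathrm T^r_0),\dots,(\mathrm T^r_k)$, then for every $\delta$ with $1/\delta\in\mathbb N$ there is $y_\delta\in\mathcal P_r$ such that*
$$\|y-y_\delta\|_{C^i}\le C_i\,\delta^{k+1-i}\qquad\text{for all } i\ge0,\tag{1}$$
*with $C_i$ independent of $\delta$.*

The first conditions have simple forms (Lemma B.1). Condition $(\mathrm T_0)$ is WL-invariance. Condition $(\mathrm T_1)$ says that nodes with the same stable colour, in the same input or in equivalent ones, have the same partial derivatives. For the second order, let $\mathcal A_X$ be the matrix algebra generated by $A$ and the coordinate projections onto the stable colour classes of $(G,X)$.

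**Corollary 3.3.** *If $y$ is a $C^2$-limit of MPNNs, then every Hessian block $\partial^\alpha y(X)$, $\alpha\in[d]^2$, lies in $\mathcal A_X$. If $G$ is regular and all rows of $X$ are equal, every block is a polynomial in $A$.*

At such an input on a strongly regular graph, for instance, all adjacent pairs must interact identically, whatever the capacity.

### 3.1 The mixing forced by fitting the values

Suppose that we only want to fit the values of $y$. Call an MPNN $f$ an *$\varepsilon$-fit* if $\|f-y\|_{C^0}\le\varepsilon$. In the next theorem $\varepsilon\to0$, and constants may depend on $G$, $y$ and $j$.

**Theorem 3.4.** *Let $y$ be smooth and WL-invariant.*

*(a) The infimum of $\max_{v\ne u}\mathsf{mix}_f(v,u)$ over $\varepsilon$-fits is $O(1)$ if $y$ satisfies $(\mathrm T_1)$, and $\Theta(1/\varepsilon)$ otherwise.*

*(b) If $(\mathrm T_\kappa)$ is the first condition that $y$ violates, the infimum of $\|f\|_{C^j}$ over $\varepsilon$-fits is $O(1)$ for $j\le\kappa$ and $\Theta(\varepsilon^{1-j/\kappa})$ for $j>\kappa$.*

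Under the norm constraints of Di Giovanni et al. (2024, Theorem 4.4), with their constants fixed, a network of depth $m$ has mixing $O(m)$. Such networks therefore need depth $\Omega(1/\varepsilon)$ to fit any task that violates $(\mathrm T_1)$, even a linear one.

> **Message of the Section:** *Marked trees describe exactly the derivatives that MPNNs can match. The mixing that a network needs can exceed the mixing of its task by an unbounded amount.*

## 4 Derivatives create a strict hierarchy

### 4.1 The case of fixed architecture and variable graph

**Definition 4.1.** The graph $G$ is *$k$-universal* if, for every $d$, every $\mathrm{Aut}(G)$-invariant function in $C^k(Q)$ is a $C^k$-limit of MPNNs. It is *$\infty$-universal* if this holds for all $k$.

A graph is *amenable* if the WL test distinguishes it from every non-isomorphic graph. Trees and almost all graphs are amenable. A graph is *compact* if every doubly stochastic matrix commuting with $A$ is a convex combination of automorphisms. Cycles are compact (Tinhofer, 1986), and so are amenable graphs (Arvind et al., 2017).

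**Theorem 4.2.**

*(a) Compact graphs are $2$-universal.*

*(b) Amenable graphs and cycles are $\infty$-universal.*

*(c) An $n$-universal graph on $n$ nodes is $\infty$-universal.*

One might hope that pairwise mixing, or derivatives of some fixed order, already detect every obstruction. The next result rules this out and shows that (c) is optimal up to a constant factor.

**Theorem 4.3.** *For every $k\ge1$ there is a graph with at most $58k$ nodes and maximum degree at most $17$ that is $(k-1)$-universal but not $k$-universal. The failure is witnessed by a polynomial of degree $k$ in scalar features.*

### 4.2 The case of fixed task and variable order

Since depth and weights cannot supply the missing derivatives, we raise the order of the network.

**Theorem 4.4.**

*(a) If $y\in C^k(Q)$ is a uniform limit of elements of $\mathcal P_r$, then it is a $C^k$-limit of elements of $\mathcal P_{r+k}$.*

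*(b) For every $k\ge2$ there are a graph and a polynomial of degree $k$ that is a uniform limit of MPNNs but not a $C^k$-limit of elements of $\mathcal P_{k-1}$.*

Thus the least order that matches $k$ derivatives of all smooth WL-invariant tasks is $k$ or $k+1$. For $k=1$ it is exactly $2$, by Theorem 4.3.

Both lower bounds use the same mechanism. The task is a product of $k$ Fourier coefficients, one on each of $k$ rings. Wherever the product is nonzero, the features break the symmetry of every ring, and the WL test can read off its value. At the zero input the symmetry is intact, and a pattern must link all $k$ rings in order to reproduce the $k$-th derivative.

> **Message of the Section:** *No fixed order of derivatives detects every limitation of MPNNs. No fixed level of the WL hierarchy matches the derivatives of all the polynomials whose values MPNNs approximate.*

## 5 Illustration of the theoretical results

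### 5.1 The role of accuracy

Let $G$ consist of a triangle, a square, and an apex joined to their seven nodes.

The stable colour of a non-apex node determines, up to reversal, the periodic sequence of features around its cycle. A sequence of least period $3$ comes from the triangle, and one of least period $2$ or $4$ comes from the square. A constant sequence is seen by $3$, $4$ or $7$ nodes, according to which cycles carry it. Hence equivalent inputs differ by an automorphism, and $G$ is $0$-universal by Theorem 3.2.

Take $d=1$ and let $y$ be the sum of the features on the triangle. At $X=0$ the seven nodes share a colour, so $y$ violates $(\mathrm T_1)$. This proves Theorem 4.3 for $k=1$.

For an explicit bound, let $f$ be an $\varepsilon$-fit with $\varepsilon\le3/4$. Put $M=\mathsf{mix}_f(v,u)$, with $v$ on the triangle and $u$ on the square. Let $\Phi(a,b)$ be the value of $f$ when the triangle carries $a$, the square carries $b$ and the apex carries $0$.

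Symmetry gives $|\Phi_{ab}|\le12M$, and $(\mathrm T_1)$ for $f$ gives $4\Phi_a(s,s)=3\Phi_b(s,s)$. Hence $|4\Phi_a(s,0)-3\Phi_b(0,s)|\le84Ms$ for $s\in[0,1]$. Integrating,
$$12t-8\varepsilon\le4\Phi(t,0)-3\Phi(0,t)-\Phi(0,0)\le42Mt^2 .$$
The choice $t=4\varepsilon/3$ gives $M\ge3/(28\varepsilon)$.

### 5.2 The role of regularity

Let $G$ be a uniformly random regular graph whose degree lies between a large constant and $n/2$. With high probability it is connected and has no nontrivial automorphism. With high probability, moreover, the WL test gives all nodes distinct colours from every non-constant initial colouring (Isaev et al., 2026, Theorem 1).

The conditions $(\mathrm T_j)$ are then vacuous unless all rows of $X$ are equal. So MPNNs uniformly approximate *every* continuous function on $Q$. A $C^2$ function is a $C^2$-limit of MPNNs exactly when, at each input with equal rows, its gradient is the same at all nodes and its Hessian blocks are polynomials in $A$. For fixed nodes $v,u$, fitting $\tanh(x_v+x_u)$ on $Q$ forces mixing $\Theta(1/\varepsilon)$.

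## 6 Discussion

**Related work: approximation by GNNs.** The closest results are the uniform approximation theorems of Azizian & Lelarge (2021) and Geerts & Reutter (2022). They rest on the Stone–Weierstrass theorem, for which separating inputs is enough. Theorem 4.3 shows that separation power does not determine the $C^k$-closure. Feature-weighted homomorphism counts appear in NT & Maehara (2020), and tensors of marked patterns in Grohe et al. (2022). The idea that a smooth closure is determined by Taylor polynomials comes from Whitney (1948), who proved it for ideals. Nachbin (1949) characterized the dense algebras of smooth functions, whereas the algebras here need not be dense.

**Related work: derivatives of GNNs.** Di Giovanni et al. (2024) bound the size of the Hessian at a given capacity, while our constraints hold at every capacity. Eitan et al. (2025) feed the derivatives of one MPNN into another network to distinguish more graphs, and interpret derivatives as infinitesimal node markings in the sense of Qian et al. (2022). We use that interpretation in Theorem 4.4(a). Our question, which target derivatives a network can approximate, is a different one.

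**Related work: graph isomorphism.** The short argument for Theorem 4.2(a) is close to Godsil's (1997) work on compact graphs. Our construction uses linear constraints in the manner of Cai et al. (1992), and the treewidth bound uses an orientation argument familiar from the havens of Seymour & Thomas (1993). The graphs of Cai et al. are designed to fool the WL test. We use coprime moduli so that the test is *not* fooled about the values of the task.

### 6.1 Limitations and open directions

The obstructions are located at inputs where some nodes have equal features. Such inputs have measure zero, but they include categorical features and homogeneous states, and Theorem 3.4 shows that they affect networks that fit values nearby.

Our positive results do not bound the depth or width required, and we treat only smooth activations and sum readouts. We do not know whether the worst-case order in Theorem 4.4 is $k$ or $k+1$ when $k\ge2$. We also do not know whether every compact graph is $\infty$-universal.

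## A Outline of the appendix

Appendix B collects facts about trees and proves Lemma 2.1. Appendix C proves Theorems 3.2 and 3.4. Appendix D gives a criterion for universality and proves Theorems 4.2–4.4. Corollary 3.3 follows from Theorem 3.2 and Lemma B.1.

## B Summary of properties of tree patterns

When $X$ is fixed, an uncoloured pattern vertex stands for the sum over the distinct rows of $X$ as its colour. If gluing patterns creates a loop or a vertex with two different colours, the count is zero. Let $\mathcal H_j(X)\subseteq\mathbb R^{V^j}$ be the span of $\hom_T(X)$ over $j$-marked trees $T$, and let $J$ be the all-ones matrix.

**Lemma B.1.** *Fix $X$, and let $X'$ range over $S_nX$.*

*(a) As a function of $X'$, every marked forest is a linear combination of marked trees. Likewise, $\mathcal P_1$ is spanned by the $P_{T,\beta}$ with $T$ a tree.*

*(b) One-marked trees span the functions of $(X',v)$ that depend only on the stable colour of $v$ in $X'$.*

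*(c) $\mathcal H_2(X)=\mathcal A_X$, and $J\in\mathcal A_X$.*

*(d) Unmarked trees span the functions of $X'$ that are constant on $\equiv$-classes. Hence $(\mathrm T_j)$ may be checked on one $\equiv$-class at a time.*

*Proof.* (a) Since $G$ is connected, $J$ is a polynomial in $D-A$. It is therefore a combination of uncoloured two-marked trees. To join the components containing vertices $a$ and $b$, insert the factor $1=J_{\phi(a)\phi(b)}$.

(b) Consider functions on the disjoint union of the graphs $(G,X')$. The span in question is the smallest space that contains the indicator of each feature value and is closed under products and under $A$. A unital algebra of functions on a finite set consists of the functions constant on the cells of some partition. It is closed under $A$ exactly when that partition is equitable. The stable partition is the coarsest equitable partition refining the features.

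(c) A two-marked tree is a path with one-marked trees attached. By (b), such trees span the products $D_0AD_1\cdots AD_l$, with each $D_i$ diagonal and constant on stable classes. The claim about $J$ follows from the proof of (a).

(d) Summing (b) over $v$ shows that tree counts span the same space as the colour multiplicities. By (a), this space is a unital algebra, so it contains the indicator of each $\equiv$-class. Combinations chosen separately on each class can be multiplied by these indicators and added. ∎

**Proof of Lemma 2.1.** Let $\mathcal N(\mathsf A)$ be the smallest space of maps $Q\to\mathbb R^V$ that contains $\mathbf 1$ and the columns of $X$, and is closed under entrywise products and under $\mathsf A$.

The space $\mathcal N(A)$ contains the degree vector. In the normalized case, the projection onto the top eigenvector is a polynomial in $\mathsf A$, so $\mathcal N(\mathsf A)$ contains $D^{1/2}\mathbf 1$. Both spaces thus contain all functions of the degree, and so they coincide.

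The space $\mathbf 1^\top\mathcal N(A)$ is spanned by the $P_{T,\beta}$ with $T$ a tree and $\beta$ polynomial. It is $C^k$-dense in $\mathcal P_1$. Replacing $\sigma$ and $\psi^{(t)}$ by polynomials that are $C^k$-close on large compact sets shows that every MPNN lies in its closure.

Conversely, each element of $\mathcal N(\mathsf A)$ is computed by finitely many steps $h\mapsto\Phi(h,\mathsf Ah)$, where $\Phi$ is a polynomial applied row by row. On compact sets, $\Phi$ is a $C^k$-limit of networks with one hidden layer and activation $\sigma$ (Pinkus, 1999, Theorem 4.1). Such a network is an MPNN layer with $\psi(h,h')=h'$, followed by a linear map. That map can be absorbed into the next layer or into $\theta$. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 3.2

**Necessity.** Apply the product rule to $P_{F,\beta}$, and mark the vertex $a_l$ on which the $l$-th derivative falls. Group the homomorphisms by the colouring $a\mapsto x'_{\phi(a)}$. This expresses $\partial^\alpha P_{F,\beta}(X')$ as a combination of marked patterns on $F$, with coefficients that are the same for all $X'\in S_nX$.

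At each $X$, condition $(\mathrm T^r_j)$ asks for membership in a subspace of a finite-dimensional space. It therefore passes to $C^k$-limits when $j\le k$.

**Sufficiency.** All distances are in the maximum norm.

*Step 1: local models.* Suppose that distinct rows of $X\in Q$ are more than $3s$ apart. We construct $p\in\mathcal P_r$ that equals, on each ball $B(X',s)$ with $X'\in S_nX$, the Taylor polynomial of $y$ of degree $k$ at $X'$.

For each row $c$, choose a smooth function $\eta_c$ equal to $1$ on $B(c,s)$ and to $0$ on the $s$-balls around the other rows. Given $\alpha\in[d]^j$ and a $j$-marked pattern $F$ coloured by rows of $X$, set
$$\beta_a(z)=\eta_{c_a}(z)\prod_{l:\,a_l=a}(z^{\alpha_l}-c_a^{\alpha_l}),$$
where superscripts denote coordinates. For $Z\in B(X',s)$,
$$P_{F,\beta}(Z)=\sum_{v_1,\dots,v_j}\hom_F(X')(v_1,\dots,v_j)\prod_{l}\big(z_{v_l}^{\alpha_l}-x_{v_l}'^{\,\alpha_l}\big).$$
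Substitute the combinations supplied by $(\mathrm T^r_j)$, divide by $j!$, and sum over $\alpha$ and $j\le k$. The result is $p$.

*Step 2: clustering.* Given $Y\in Q$, start with $X=Y$ and $s=\delta$. While two distinct rows of $X$ are within $3s$, overwrite all copies of one by the other and replace $s$ by $4s$. Each step preserves the inclusion $B(Y,\delta)\subseteq B(X,s)$ and reduces the number of distinct rows. We end with $s\le4^n\delta$ and an input $X\in Q$ to which Step 1 applies.

*Step 3: gluing.* Let $\rho$ be a smooth function supported in $(-1,1)^d$ whose integer translates sum to $1$. For grid points $Y\in Q\cap(\delta\mathbb Z)^{n\times d}$, put
$$\rho_Y(Z)=\prod_v\rho\big((z_v-Y_v)/\delta\big).$$
These functions sum to $1$ on $Q$, and at most $2^{nd}$ of their supports meet at any point.

For an $S_n$-orbit $O$ of grid points, let $\rho_O=\sum_{Y\in O}\rho_Y$. Fixing $Y\in O$, this is a constant multiple of $\sum_\pi\prod_a\rho((z_{\pi(a)}-Y_a)/\delta)$, summed over injections $\pi:V\to V$. Möbius inversion over set partitions turns a sum over injections into a combination of sums over all maps. Those are functions $P_{F,\beta}$ with $F$ edgeless, so $\rho_O\in\mathcal P_1$.

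Apply Step 2 to one $Y\in O$, and let $p_O$ be the resulting local model. Define
$$y_\delta=\sum_O\rho_O\,p_O\in\mathcal P_r,\qquad\text{so that}\qquad y-y_\delta=\sum_O\sum_{Y\in O}\rho_Y\,(y-p_O).$$
On the support of each $\rho_Y$ with $Y\in O$, the function $p_O$ is a Taylor polynomial of $y$ centred at a point of $Q$ within distance $4^n\delta$. There, derivatives of $y-p_O$ of order $i\le k$ are uniformly $o(\delta^{k-i})$. Derivatives of $\rho_Y$ of order $i$ are $O(\delta^{-i})$. The Leibniz rule gives $\|y-y_\delta\|_{C^k}\to0$.

If $y$ is smooth, derivatives of $y-p_O$ of order $i$ are $O(\delta^{k+1-i})$ there for every $i\ge0$. This gives (1). ∎

### C.2 Proof of Theorem 3.4

**Part (b).** WL-invariance gives $\kappa\ge1$. Apply (1) with $k=\kappa-1$ and $\delta$ a small multiple of $\varepsilon^{1/\kappa}$. Then approximate $y_\delta$ in $C^j$ by an MPNN, using Lemma 2.1. This proves the upper bounds.

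Since $y$ violates $(\mathrm T_\kappa)$, some linear functional of the $\kappa$-th derivatives at finitely many points vanishes on all MPNNs but not on $y$. Hence $\|f-y\|_{C^\kappa}\ge c>0$ for every MPNN $f$. For $j>\kappa$, the Landau–Kolmogorov inequality on the cube gives
$$c\le C\,\|f-y\|_{C^0}^{1-\kappa/j}\,\|f-y\|_{C^j}^{\kappa/j},$$
which is the lower bound.

**Part (a).** The upper bounds follow in the same way from (1), with $k=1$ and $k=0$ respectively. For the lower bound we must find large Hessian entries at *distinct* nodes.

If $(\mathrm T_1)$ fails, Lemma B.1 gives inputs $X\equiv X'$, nodes $v,v'$ with the same stable colour, and a coordinate $\alpha$ such that
$$a:=|\partial^\alpha y(X)(v)-\partial^\alpha y(X')(v')|>0.$$
Let $Z_t$ be obtained from $X$ by adding $t$ to $x_v^\alpha$. Let $X_t$ be obtained by adding $t$ to coordinate $\alpha$ throughout the stable class of $v$. Define $Z'_t$ and $X'_t$ likewise from $X'$ and $v'$. For one sign of $t$, say $t>0$, all four inputs stay in $Q$ when $t$ is small.

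The old stable partition is equitable and refines the new features. So $X_t\equiv X'_t$, and $v,v'$ still share a colour. Hence every MPNN satisfies $\partial^\alpha f(X_t)(v)=\partial^\alpha f(X'_t)(v')$.

Let $M=\max_{u\ne w}\mathsf{mix}_f(u,w)$. The inputs $Z_t$ and $X_t$ agree at $v$, and $Z'_t$ and $X'_t$ agree at $v'$. Therefore
$$|\partial^\alpha f(Z_t)(v)-\partial^\alpha f(Z'_t)(v')|\le2nMt.$$
Integrating gives $|f(Z_t)-f(X)-f(Z'_t)+f(X')|\le nMt^2$. The same expression for $y$ is at least $at/2$ when $t$ is small. An $\varepsilon$-fit thus satisfies $at/2-4\varepsilon\le nMt^2$. Taking $t=16\varepsilon/a$ gives $M\ge a^2/(64n\varepsilon)$. ∎

## D Proofs of Section 4

### D.1 A criterion for universality

Let $\Gamma_X$ be the group of automorphisms of $G$ that fix $X$. Let $\mathcal I_j(X)\supseteq\mathcal H_j(X)$ be the space of $\Gamma_X$-invariant tensors of order $j$. Both spaces depend only on the partition of $V$ by features. Consider the following conditions, each required for all inputs:

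- $(\mathrm U_0)$: if $X\equiv X'$, then an automorphism carries $X$ to $X'$.
- $(\mathrm U_j)$, for $j\ge1$: $\mathcal H_j(X)=\mathcal I_j(X)$.

**Lemma D.1.** *The graph $G$ is $k$-universal if and only if $(\mathrm U_0),\dots,(\mathrm U_k)$ hold.*

*Proof.* Suppose that the conditions hold and $y$ is invariant. Then $\partial^\alpha y(X)$ is $\Gamma_X$-invariant, so it is a combination of trees. By equivariance, the same combination works on the whole $\mathrm{Aut}(G)$-orbit of $X$, which is its $\equiv$-class. Lemma B.1(d) and Theorem 3.2 now apply.

Conversely, $(\mathrm U_0)$ is necessary because invariant polynomials separate orbits. Given $\xi\in\mathcal I_j(X)$ with $j\le k$, choose a smooth $\eta$ equal to $1$ at $X$ and to $0$ on the rest of its orbit. Add $j$ feature columns $z^1,\dots,z^j$, and define the invariant function
$$y(Z,z^1,\dots,z^j)=\sum_{g\in\mathrm{Aut}(G)}\eta(gZ)\,\langle\xi,\ gz^1\otimes\dots\otimes gz^j\rangle .$$
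Its mixed derivative in the new columns at $(X,0)$ is $|\Gamma_X|\,\xi$. By Theorem 3.2, $\xi\in\mathcal H_j(X)$. ∎

Call a tensor $\xi$ of order $j\ge2$ *inert* if, for all $B,B'\in\mathcal A_X$, the tensor
$$\xi^{B,B'}(w,v_3,\dots,v_j)=\sum_{v_1,v_2}B_{wv_1}B'_{wv_2}\,\xi(v_1,\dots,v_j)$$
vanishes, and the same holds for every other pair of slots. We use three immediate facts:

- An inert tensor vanishes when two of its arguments coincide. (Take $B=B'=I$.)
- It sums to zero in each slot. (Take $B=J$ and $B'=I$.)
- Applying an element of $\mathcal A_X$ in one slot preserves both inertness and invariance.

**Lemma D.2.** *Inert tensors are orthogonal to $\mathcal H_j(X)$. If $\mathcal H_{j-1}(X)=\mathcal I_{j-1}(X)$, then $\mathcal H_j(X)=\mathcal I_j(X)$ if and only if $\mathcal I_j(X)$ contains no nonzero inert tensor.*

*Proof.* Root a $j$-marked tree, and take a lowest vertex $b$ whose subtree carries at least two marks. Choose two of them. Each sits at $b$, or in a branch below $b$ that carries no other mark. Cutting at $b$ writes the tensor of the tree, up to a permutation of slots, as
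$$\sum_wB_{wv_1}B'_{wv_2}\,\eta(w,v_3,\dots,v_j),\qquad B,B'\in\mathcal A_X,\quad\eta\in\mathcal H_{j-1}(X).$$
Conversely, every such tensor lies in $\mathcal H_j(X)$, by gluing trees.

So $\xi\perp\mathcal H_j(X)$ exactly when every contraction $\xi^{B,B'}$, in every pair of slots, is orthogonal to $\mathcal H_{j-1}(X)$. If $\xi$ is invariant, so are its contractions. Both claims follow. ∎

### D.2 Proof of Theorem 4.2

**Part (c).** If $j>n$, two arguments always coincide, so every inert tensor is zero. Apply Lemma D.2 inductively.

**Part (a).** Let $X\equiv X'$. Put $S_{vu}=1/N$ if $v$ in $X$ and $u$ in $X'$ share a stable colour of multiplicity $N$, and $S_{vu}=0$ otherwise. This matrix is doubly stochastic, and double counting edges between colour classes gives $AS=SA$. Any automorphism in its convex decomposition matches $X$ with $X'$. This proves $(\mathrm U_0)$.

Now take $X'=X$, so that $S\in\operatorname{span}\Gamma_X$. Let $B$ commute with $\mathcal A_X$. It is block diagonal with respect to the stable classes. It commutes with $J$, so all its row and column sums are equal. For small $t$, the matrix $S+tB$ is therefore a positive multiple of a block diagonal, doubly stochastic matrix commuting with $A$. Compactness gives $B\in\operatorname{span}\Gamma_X$.

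The algebra $\mathcal A_X$ is unital and closed under transposition. By the double commutant theorem, it contains every matrix commuting with $\Gamma_X$. This is $(\mathrm U_2)$. Applying invariant diagonal matrices to $\mathbf 1$ gives $(\mathrm U_1)$.

**Part (b).** By (a) and Lemma D.2, it suffices to exclude nonzero inert invariant tensors $\xi$ of order $j\ge3$.

*Cycles.* Expand $\xi$ in characters of $\mathbb Z_n$, with coefficients $\hat\xi(a_1,\dots,a_j)$. The projection onto the frequencies $\pm a$ is a polynomial in $A$. Inertness therefore gives
$$\sum_{\substack{b_1\in\{\pm a_1\},\ b_2\in\{\pm a_2\}\\ b_1+b_2=a_1+a_2}}\hat\xi(b_1,b_2,a_3,\dots,a_j)=0.$$
The only possible indices are $(a_1,a_2)$ and $(-a_1,-a_2)$. So negating any two frequencies of a nonzero coefficient multiplies it by $-1$. Doing this for the slot pairs $(1,2)$, $(2,3)$ and $(1,3)$ returns to the same coefficient with the opposite sign. Hence $\xi=0$.

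*Amenable graphs.* A coloured graph equivalent to $(G,X)$ has underlying graph isomorphic to $G$. By $(\mathrm U_0)$, the coloured graph $(G,X)$ is therefore amenable too. We use the structure theorem of Arvind et al. (2017, Lemmas 3 and 8, Theorem 9). The stable classes, called cells, form a rooted forest with these properties:

1. The edges between a cell and a child cell form, up to bipartite complement, a spanning union of disjoint equal stars centred in the former.
2. Any other two cells are joined completely or not at all.
3. Non-root cells induce empty or complete graphs. A root cell may also induce a perfect matching, its complement, or a $5$-cycle.

Thus each node of a non-root cell has a parent node, and the parent maps lie in $\mathcal A_X$. Two nodes of one cell with the same parent can be swapped, together with their descendants, while all other nodes stay fixed. Every automorphism of a root cell extends to its descendants in the same way.

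Suppose that a nonzero inert invariant tensor exists. Choose one, $\xi$, supported on a product of cells of least total depth. Fix a tuple with $\xi(v_1,\dots,v_j)\ne0$, and order the slots so that $v_1$ lies in a deepest cell $C$.

If $C$ is not a root, let $N$ be the set of nodes of $C$ with the same parent as $v_1$. If $C$ is a root, let $N=C$. In both cases
$$\sum_{v\in N}\xi(v,v_2,\dots,v_j)=0.\tag{2}$$
In the first case this holds because applying the parent map would lower the total depth. In the second it holds because inert tensors sum to zero in each slot.

Suppose that $C$ does not induce a $5$-cycle. The terms of (2) with $v\in\{v_2,\dots,v_j\}$ vanish. If $C$ induces a matching or its complement, the matching matrix lies in $\mathcal A_X$, so the terms with $v$ matched to one of $v_2,\dots,v_j$ also vanish. For each remaining $v$, one of the automorphisms above sends $v_1$ to $v$ and fixes $v_2,\dots,v_j$. Hence the sum in (2) is a positive multiple of $\xi(v_1,\dots,v_j)$, a contradiction.

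If $C$ induces a $5$-cycle, all slots lie in root cells. Freeze the slots outside $C$ at their values $v_l$. This leaves a nonzero invariant tensor on the $5$-cycle, with zero sum in each slot. Its order cannot be $1$. For order at least $2$ it is inert, which contradicts the case of cycles and Lemma D.2. ∎

### D.3 The construction

Let $k\ge2$. Let $H$ be a family of subsets of $[k]$, called edges, each of size at least two and with repetitions allowed. Assume that every $i\in[k]$ lies in at least two edges. Give each edge $e$ a prime $p_e$, so that intersecting edges receive different primes. The graph $G_H$ has three kinds of nodes.

- **Rings.** The group $W_i=\prod_{e\ni i}\mathbb Z_{p_e}$ is cyclic, generated by $\mathbf 1$. Take two further copies $W_i',W_i''$, and add the paths $w,w',w'',w+\mathbf 1$. They form a cycle $R_i$.
- **Hubs.** Let $U_e=\{u\in\mathbb Z_{p_e}^{\,e}:\sum_{i\in e}u_i=0\}$. For $i\in e$, join $w\in W_i$ to $u\in U_e$ when $w_e=u_i$.
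- **Frame.** Number the sets $W_i,W_i',W_i'',U_e$ from $1$ to $N$. Add a path $l_1,o_1,\dots,l_N,o_N$, and join $o_t$ to every node of the $t$-th set.

We call these $N$ sets, and the individual frame nodes, *parts*. The group $\Gamma=\prod_eU_e$ acts by automorphisms, transitively on each part. An element $g$ translates $U_e$ by $g_e$, translates $R_i$ by $g|_i=(g_{e,i})_{e\ni i}$, and fixes the frame.

Let $\chi_i(w)=\exp(2\pi\mathrm i\sum_ew_e/p_e)$ on $W_i$, extended by zero to the other nodes. It is an injective character of $W_i$. For scalar features, define
$$\hat x_i=\sum_{w\in W_i}\overline{\chi_i(w)}\,x_w,\qquad y_H=\operatorname{Re}\prod_{i=1}^k\hat x_i,\qquad\xi_H=\chi_1\otimes\dots\otimes\chi_k .$$
Since $\chi_i^2$ is nontrivial, the bilinear pairing of $\xi_H$ with the $k$-th derivative of $y_H$ is
$$\langle\nabla^ky_H(0),\xi_H\rangle=\tfrac12\prod_i|W_i|\ne0.\tag{3}$$

**Lemma D.3.** *Let $X\equiv X'$ on $G_H$, with stable colourings $c,c'$.*

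*(a) The colour of a node determines its part.*

*(b) There are $s_i\in W_i$ such that $c'(z+s_i)=c(z)$ on $R_i$.*

*(c) The classes of $c$ in $W_i$, $W_i'$ and $W_i''$ are the cosets of $\prod_{e\in H_i}\mathbb Z_{p_e}$, for some set $H_i$ of edges containing $i$.*

*(d) The task $y_H$ is WL-invariant.*

*Proof.* (a) The node $l_1$ is the only one of degree $1$, and the other $l_t$ are the only ones of degree $2$. The test therefore identifies the frame nodes one after another, and then the parts.

(b) and (c). Each ring node has exactly one neighbour in the next part of its ring. So nodes of equal colour have successors of equal colour. Any $s_i$ with $c'(s_i)=c(0)$ gives (b). Taking $X'=X$ shows that the classes are cosets of the group of periods of $c$. Every subgroup of $W_i$ is a sub-product, since the primes are distinct.

(d) By (b), $\hat x_i'=\overline{\chi_i(s_i)}\,\hat x_i$. If some $\hat x_i$ vanishes, both values of $y_H$ are zero. Otherwise the features on each $W_i$ have no nonzero period, so $c$ and $c'$ are injective there.

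For an edge $e$, choose $u,u'\in U_e$ with $c(u)=c'(u')$. If $w\in W_i$ is adjacent to $u$, then $w+s_i$ must be adjacent to $u'$. Thus $u_i'=u_i+s_{i,e}$ for all $i\in e$, and so $\sum_{i\in e}s_{i,e}=0$. This holds for every $e$, which gives $\prod_i\chi_i(s_i)=1$. ∎

### D.4 Proof of Theorem 4.3

Section 5.1 covers $k=1$. For $k\ge2$, let $H$ be the cycle with the $k$ edges $\{i,i+1\}$, indices taken modulo $k$. Choose the primes from $\{2,3,5\}$. Each index contributes at most $45$ ring nodes, $5$ hub nodes and $8$ frame nodes. The maximum degree is at most $17$.

**Failure at order $k$.** At $X=0$ the stable classes are the parts. The character $\chi_i$ sums to zero over the neighbours of each hub node and each frame node. Hence the span of its three copies on $W_i,W_i',W_i''$ is invariant under $\mathcal A_0$.

Different rings are disjoint, so $\xi_H$ is inert. By Lemma D.2, applied to real and imaginary parts, it is orthogonal to $\mathcal H_k(0)$. By (3), $y_H$ violates $(\mathrm T_k)$. It is invariant by Lemma D.3(d).

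It remains to verify $(\mathrm U_j)$ for $j<k$.

**Orders $0$ and $1$.** For $i\in e$, each $w\in W_i$ has exactly one neighbour in $U_e\cong\mathbb Z_{p_e}$. If $e\in H_i$, it follows that $U_e$ is monochromatic. If $e\notin H_i$, the colour of $w$ determines $w_e$, so the nodes of $U_e$ have distinct colours.

Let $H_X$ be the set of edges with monochromatic hubs. Then $H_i$ consists of the edges of $H_X$ at $i$, and the stable classes are the orbits of $\prod_{e\in H_X}U_e$. This gives $(\mathrm U_1)$.

Now let $X\equiv X'$. By periodicity, we may take $s_{i,e}=0$ for $e\in H_X$. Consider $e=\{i,j\}\notin H_X$. The translation of $U_e$ with $i$-th coordinate $s_{i,e}$ carries $c$ to $c'$, and so does the one with $j$-th coordinate $s_{j,e}$. They coincide because $c$ is injective on $U_e$. Hence the $s_i$ come from a single element of $\Gamma$, which carries $X$ to $X'$. This gives $(\mathrm U_0)$.

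Applied to inputs with distinct rows, the same argument shows that $\mathrm{Aut}(G_H)=\Gamma$. Therefore $\Gamma_X=\prod_{e\in H_X}U_e$.

**Order $2$, for $k\ge3$.** We work over $\mathbb C$. A *mode* is a common eigenvector of $\Gamma_X$ supported on one orbit. Up to scaling, the modes form an orthogonal basis, and modes on the same orbit have different characters.

The *support* of a character is the set of $e\in H_X$ on whose factor it is nontrivial. Each orbit in $R_i$ carries exactly the characters supported on edges at $i$. Each orbit in $U_e$ carries those supported within $\{e\}$. Frame nodes carry the trivial character.

The algebra $\mathcal A_X$ contains $J$, the projections onto orbits, the one-step rotation of each ring, and the incidence matrices between rings and hubs. These operators carry any mode to any other mode with the same character:

- For the trivial character, use $J$.
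- For support $\{e\}$, use rotations and pass through $U_e$.
- For a support of two edges, both modes lie in the same ring because $k\ge3$. Use a rotation.

Every character that occurs at all occurs in some ring. There $\Gamma_X$ acts by rotations, so the projection onto that mode lies in $\mathcal A_X$. Hence $\mathcal A_X$ contains every rank-one map between modes with equal characters. These maps span $\mathcal I_2(X)$, which proves $(\mathrm U_2)$.

**Orders $3\le j<k$.** Suppose that a nonzero inert invariant tensor of order $j$ exists. After projecting in each slot, we may assume that it is a tensor product of $j$ modes whose characters multiply to $1$.

No two of these characters are both supported on edges at the same index $i$. Otherwise we could move both modes to one orbit in $W_i$, where their entrywise product is nonzero.

Every edge in one support must appear in another, since the characters multiply to $1$. Together, these two facts exclude supports of size $0$ and $1$. So each support consists of the two edges at some index, and these indices are distinct. If $i$ occurs, then so do $i-1$ and $i+1$. Thus $j=k$, a contradiction. Lemma D.2 gives $(\mathrm U_j)$ by induction. ∎

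### D.5 Proof of Theorem 4.4

**Part (a).** Fix $X$, $j\le k$ and $\alpha\in[d]^j$. Consider the $j$-marked patterns that have treewidth at most $r$ once their marked vertices are deleted. They have treewidth at most $r+j$. Let $\mathcal B$ be the span of their counts, as functions on the finite set $S_nX\times V^j$.

Gluing patterns along their marks shows that $\mathcal B$ is a unital algebra. By Theorem 3.2, it suffices to show that $\partial^\alpha y$ agrees at any two points $(X',\mathbf v')$ and $(X'',\mathbf v'')$ that $\mathcal B$ does not separate.

Let $X'(t)$ be obtained from $X'$ by adding $t_l$ to coordinate $\alpha_l$ at node $v_l'$, for each $l$. Define $X''(t)$ likewise. The marked nodes carry the same features in both inputs. So for small $t$ in a suitable orthant, both perturbed inputs lie in $Q$.

Let $F$ have treewidth at most $r$, and let $\beta$ be polynomial. The perturbed feature at $\phi(a)$ is
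$$x'_{\phi(a)}+\sum_lt_l\,\mathbf 1[\phi(a)=v_l']\,\mathbf e_{\alpha_l}.$$
Expanding $P_{F,\beta}(X'(t))$ gives a combination of coloured counts of $F$ in which some vertices are pinned to marks. The coefficients depend on $t$ but not on $(X',\mathbf v')$. Identifying the pinned vertices with their marks shows that these counts lie in $\mathcal B$.

Hence $P_{F,\beta}(X'(t))=P_{F,\beta}(X''(t))$. Passing to uniform limits gives $y(X'(t))=y(X''(t))$. Differentiating in $t_1,\dots,t_j$ at $0$ proves the claim.

**Part (b).** Let $H$ consist of all pairs in $[k]$ and one further edge $e_0=[k]$, all with distinct primes. By Lemma D.3(d), $y_H$ is a uniform limit of MPNNs.

By (3) and Theorem 3.2, it suffices to prove $\langle\hom_F(0),\xi_H\rangle=0$ for every $k$-marked pattern $F$ of treewidth at most $k-1$. We may assume that all colours are $0$. Assign a part of $G_H$ to each vertex of $F$, and let
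$$\Sigma=\sum_\phi\prod_i\chi_i(\phi(a_i)),$$
summed over the homomorphisms that respect this assignment. We show that every such $\Sigma$ is zero. Suppose that $\Sigma\ne0$. Then each $a_i$ is assigned to $W_i$.

*Twisting.* Attach an element $g_a\in\Gamma$ to each vertex $a$ of $F$. Call the choice *compatible* if, for every edge $ab$, the elements $g_a$ and $g_b$ act identically on the part of $a$ or on the part of $b$. In that case, replacing each $\phi(a)$ by $g_a\phi(a)$ permutes the homomorphisms in $\Sigma$. Since $\Sigma\ne0$, every compatible choice satisfies
$$\prod_i\chi_i(g_{a_i}|_i)=1.\tag{4}$$

*Step 1: the marks are linked.* Let $e=\{i,j\}$ be one of the pairs. We claim that $a_i$ and $a_j$ are connected in the subgraph of $F$ induced by the vertices assigned within $R_i\cup U_e\cup R_j$.

If not, let $g_a$ be a generator of $U_e$ on the component of $a_i$, and zero elsewhere. This choice is compatible, because $U_e$ acts trivially outside $R_i\cup U_e\cup R_j$. It violates (4).

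Give a vertex of $F$ the *label* $i$ if it is assigned within $R_i$, or to the hub of a pair $\{i,j\}$ with $j>i$. Other vertices have no label. Call $i$ *free* for a set $S\subseteq V(F)$ if no vertex of $S$ has label $i$. By the claim, all marks $a_i$ with $i$ free for $S$ lie in one component of $F-S$.

*Step 2: one bag contains all labels.* Take a tree decomposition of $F$ with bags of size at most $k$, none contained in another. The intersection $S$ of two adjacent bags has size at most $k-1$, so some index is free for it. Orient that edge of the tree towards the side containing the marks with free indices. Let $Z$ be the bag at a sink.

Each branch of the tree at the sink determines a set $K$, consisting of the vertices that occur in the branch but not in $Z$. These sets partition $V(F)\setminus Z$. The neighbours of $K$ outside $K$ lie in the corresponding intersection $S_K\subseteq Z$. By the orientation,
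$$a_i\notin K\quad\text{whenever $i$ is free for }S_K.\tag{5}$$
If some $i$ were free for $Z$, then $a_i$ would lie neither in $Z$ nor in any $K$. Hence $Z$ consists of exactly one vertex of each label.

*Step 3: twisting by the last prime.* Let $t_i=\mathbf e_1-\mathbf e_i\in U_{e_0}$ for $i\in[k]$. All the $t_i$ act trivially on the hubs of pairs. For fixed $l$, all $t_i$ with $i\ne l$ act identically on $R_l$. They shift the $e_0$-coordinate by $1$ if $l=1$, and act trivially otherwise.

For each $K$, choose an index $i(K)$ that is free for $S_K$, and put $g_a=t_{i(K)}$ on $K$. For the vertex $z\in Z$ with label $l$, put $g_z=t_i$ for any $i\ne l$. This choice is compatible:

- An edge inside one $K$ has the same element at both ends.
- An edge from $K$ to $Z$ ends at a vertex whose label differs from $i(K)$. Both elements therefore act identically on the part of that vertex.
- An edge inside $Z$ joins different labels. Distinct rings are not adjacent in $G_H$, so one end is assigned to the hub of a pair, where both elements act trivially.

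By (5), every mark $a_l$ receives some $t_i$ with $i\ne l$. The product in (4) is therefore $\exp(2\pi\mathrm i/p_{e_0})\ne1$. This contradiction shows that $\Sigma=0$. ∎
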